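# Representation Learning Is Harder than Exploration in Low-rank MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the features of a low-rank MDP belong to an explicit list of $N$ candidates, reward-free exploration takes polynomial time. The known polynomial-time model-free methods, however, do not commit to a representation, and they consult all $N$ candidates again for each new reward. We show that this is unavoidable if learning parity with noise is hard. Even with two actions, two steps and linear rewards, no polynomial-time agent can choose between two candidates. Any representation that such an agent constructs must have dimension $\Omega(N)$, and any summary of its experience, in any format, must have $\Omega(N\log N)$ bits. On our instances this is the size of the raw data, whereas $\lceil\log_2N\rceil$ bits suffice for an unbounded agent. We also give two ways around the barrier: an approximation scheme that runs in polynomial time for fixed horizon, accuracy and number of actions, and a polynomial-time algorithm that uses a logarithmic number of example rewards.

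## 1 Introduction

Pretraining is useful because it compresses. A large amount of experience is reduced to a feature map, and later tasks use the features without returning to the data. In reinforcement learning (RL), this idea motivates auxiliary prediction tasks (Jaderberg et al., 2017; Bellemare et al., 2019) and representations meant to serve a whole family of rewards (Barreto et al., 2017; Touati and Ollivier, 2021).

The low-rank MDP is the standard model for studying such methods. Modi et al. (2024) showed that a representation can be learned in this model from a class of candidate features alone, with no model of the dynamics. Their algorithm, Moffle, first explores and then selects one candidate per level that supports planning for every reward in a given class. Both stages solve a min-max-min problem against a class of discriminator functions.

The two stages behave differently when the candidates can be enumerated. The discriminators for exploration are linear, and Modi et al. reduce that stage to eigenvector computations. The discriminators for selection contain a maximum over actions, and their tractable variant omits this stage. It returns a dataset and plans with the entire feature class. This suggests the question we study:

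> *If an agent has time to examine every candidate and has already explored the MDP, can it discard the irrelevant candidates before it sees the reward?*

We show that it cannot, under a standard cryptographic assumption. In our construction, a single candidate determines the dynamics. An efficient agent cannot distinguish this environment from one in which every candidate matters, each for a different reward. Compression is impossible in the second environment for information-theoretic reasons, so the agent cannot compress in the first one either.

**Summary of contributions.** After the setting (Section 2) and related work (Section 3), the paper proceeds as follows.

- Section 4 gives the main lower bound. It covers agents that select a candidate, agents that construct new features, and agents that store an arbitrary string.
- Section 5 gives an algorithm with running time $d^{\tilde O(\sqrt K H^2/\varepsilon)}$ in the dimension $d$, for $K$ actions, horizon $H$ and accuracy $\varepsilon$. Our lower bound shows that none of $K$, $H$ and $1/\varepsilon$ can be removed from the exponent.
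- Section 6 shows that $O(H\log N/\beta)$ example rewards let a polynomial-time agent serve all but a $\beta$ fraction of future rewards. This is optimal for constant $H$, although an unbounded agent needs no examples.
- Section 7 contains the proofs, and Section 8 concludes.

## 2 Problem Setting

We work with an episodic MDP with levels $h\in\{0,\dots,H-1\}$, state space $\mathcal X$ and actions $\{1,\dots,K\}$, where $K\ge2$. We write $(T_hf)(x,a)=\mathbb E[f(x_{h+1})\mid x_h=x,a_h=a]$. The structural assumptions are those of Modi et al. (2024).

**Definition 1.** The MDP is *low-rank with dimension $d$* if $T_h(\cdot\mid x,a)=\langle\phi_h^*(x,a),\mu_h^*(\cdot)\rangle$ at each level, where $\phi_h^*$ maps into the unit ball of $\mathbb R^d$ and $\|\int f\,d\mu_h^*\|_2\le\sqrt d$ for all $f:\mathcal X\to[0,1]$.

In particular, every bounded $f$ satisfies $T_hf=\langle\phi_h^*,w\rangle$ for some $\|w\|_2\le2\sqrt d\,\|f\|_\infty$.

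**Assumption 1 (Realizability).** The agent can evaluate a list $\Phi_h$ of at most $N$ maps into the unit ball of $\mathbb R^d$, and $\phi_h^*\in\Phi_h$.

**Assumption 2 (Reachability).** Each transition can be generated by drawing a latent variable given $(x_h,a_h)$, and then drawing $x_{h+1}$ given only that variable. Each latent value is reached with probability at least $\eta_{\min}$ by some policy.

**Linear rewards.** The agent knows maps $\psi_h$ into the unit ball of $\mathbb R^d$. The class $\mathcal R$ consists of the rewards $R_h=\langle\psi_h,\theta_h\rangle$ with $\|\theta_h\|_2\le\sqrt d$ and values in $[0,1]$. Its log covering number is $\tilde O(dH)$, so it poses no statistical difficulty. We assume that feature values fit in a machine word.

**Learning goal.** An *agent* consists of a learner and a planner. The learner runs reward-free episodes and outputs a string $Z$, its *summary*. The planner receives $Z$ and the parameters $\theta$ of a reward, runs at most $q$ fresh episodes, and outputs a policy. Unless stated otherwise, $q=0$.

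The agent is *$\varepsilon$-accurate* if, for each MDP and each $R\in\mathcal R$, this policy is $\varepsilon$-optimal with probability at least $0.9$. Its running time includes the learner, the planner and one execution of the policy. We consider three senses in which it may have learned a representation.

**Definition 2.** An agent has *dimension $D$* if $Z$ specifies maps $\bar\phi_h$ into $\mathbb R^D$, and the policy is greedy for $R_h+\langle\bar\phi_h,w_h\rangle$ with weights $w_h$ chosen by the planner. The values may be clipped to a fixed interval, and ties go to the first action. The agent is *proper* if, in addition, $\bar\phi_h\in\Phi_h$. It has *size $S$* if $Z\in\{0,1\}^S$.

The first two notions do not limit the length of $Z$, and the third does not limit the form of the policy.

**Exploration.** Our algorithms start from mixture policies whose state-action distributions $\nu_h$ satisfy

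$$\mathbb E_\pi[f(x_h,a_h)]\le C\,\mathbb E_{\nu_h}[f]\qquad\text{for all policies }\pi\text{ and all }f\ge0.\tag{1}$$

Under Assumptions 1 and 2, the Explore routine of Modi et al. (2024, Sections 7 and 8.1) finds such policies with probability $1-\delta$, with $C=\tilde O(dK^5/\eta_{\min})$. It uses $\mathrm{poly}(d,K,H,1/\eta_{\min},\log(N/\delta))$ episodes, and its running time is polynomial in these quantities and $N$. Our lower bounds do not use this result.

**Learning parity with noise.** For $u,s\in\{0,1\}^n$, let $\chi_s(u)=(-1)^{\langle u,s\rangle}$. The *parity oracle* holds a uniformly random secret $s$. It returns independent pairs $(u,\chi_s(u)e)$, where $u$ is uniform and $e$ is an independent sign of mean $1/2$. The *null oracle* returns a uniform $u$ and an independent uniform sign.

Let $\mathrm{LPN}(n)$ be the least $t$ such that an algorithm of description length and running time at most $t$ distinguishes the two oracles with advantage at least $1/t$. The standard assumption is that $\mathrm{LPN}(n)$ is superpolynomial. The best known upper bound is $2^{O(n/\log n)}$ (Blum et al., 2003).

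## 3 Related Literature

**Algorithms for low-rank MDPs.** Flambe (Agarwal et al., 2020) learns a representation by maximum likelihood, which requires a second class containing $\mu^*$. Model-free successors of Moffle remove reachability and improve its rates (Zhang et al., 2022; Chen et al., 2022; Mhammedi et al., 2023). Golowich et al. (2024a) give a polynomial-time algorithm for sparse linear MDPs with a single reward. None of these works selects, in polynomial time and without a model class, one representation for all linear rewards. Solving a minimax selection problem by enumeration takes time proportional to the number of discriminators (see, e.g., Liu et al., 2026), which here is exponential in $d$.

**Computational lower bounds in RL.** Golowich et al. (2024b) use parity with noise to separate exploration from regression. Rohatgi and Foster (2025) give a cryptographic separation between block MDPs and low-rank MDPs. Both results concern exploration with very large feature classes, and that difficulty disappears once time polynomial in $N$ is allowed. Kane et al. (2022) prove hardness with linear optimal values, without low-rank dynamics. Our instances are linear MDPs in which exploration and planning are both easy.

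| Method | What the planner needs | Computation |
|---|---|---|
| Moffle (Modi et al., 2024) | One candidate per level | Optimization oracle |
| Explore + FQI (Modi et al., 2024) | All $N$ candidates | Polynomial |
| Theorem 1 (lower bound) | $\Omega(N\log N)$ bits | Any polynomial |
| Theorem 3(b) | One candidate per level | Polynomial for fixed $K,H,\varepsilon$ |
| Theorem 4 | One candidate per level | Polynomial, given example rewards |

*Table 1: Model-free methods for a class of linear rewards.*

**Related techniques.** Garg et al. (2022) construct supervised problems in which efficient learners need larger models than unbounded ones. Compressing data before a secret is revealed is the subject of instance compression (Harnik and Naor, 2010), and our information bound is the distributional stability argument of Drucker (2015).

Our two-action construction uses the correlation between parities and functions of a linear form, as in Kalai et al. (2008) and Goel et al. (2019). Our many-action construction is the Merlin–Arthur protocol of Aaronson and Wigderson (2009), written as a maximum of inner products as in Abboud et al. (2017). The approximation scheme follows the polynomial method of agnostic learning (Kalai et al., 2008).

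## 4 Main Hardness Result

Fix integers $k\ge2$ and $\ell\ge1$, and let $n=k\ell$. We split a string $u\in\{0,1\}^n$ into blocks $u_1,\dots,u_k$ of length $\ell$. Define

$$\mathcal Y=\{0,1\}^n\times\{\pm1\}^k,\qquad F_s(u,\sigma)=\chi_s(u)\,\sigma_1\cdots\sigma_k.$$

The first step is to make the optimal value of a linear reward correlate with $F_s$. Let $\Delta_d$ denote the probability simplex in $\mathbb R^d$.

**Lemma 1.** *Consider either of the following settings.*

- *(A) $k\equiv2\pmod4$, $K=2$, $d=2k2^\ell$ and $\gamma=(2k)^{-3/2}$.*
- *(B) $K=p^{2k-2}$, $d=p^{\ell+2}$ and $\gamma=3/8$, where $p$ is the power of two in $[8k,16k)$.*

*There are vectors $\psi(y,a)\in\Delta_d$ and $\theta_s\in\{0,1\}^d$, computable in time $\mathrm{poly}(d,K)$, such that for every $s$ and for uniform $y\in\mathcal Y$,*

$$\mathbb E[F_s(y)V_s(y)]\ge\gamma,\qquad\text{where }V_s(y)=\max_a\langle\psi(y,a),\theta_s\rangle.\tag{2}$$

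*Moreover, each coordinate of $\psi$ that is not identically zero has mean at least $1/d$ under some choice of actions $a(y)$.*

**The instances.** Let $N,H\ge2$ and $\rho\in\{1/2,1/4,1/8,\dots\}$. Set $\mathrm{sg}(a)=1$ for the first action and $\mathrm{sg}(a)=-1$ for the others. For an index $i\le N$ and a secret $s$, the MDP $\mathcal M_{i,s}$ is defined as follows.

1. The initial state $x$ is uniform on $\{\pm1\}^N$.
2. The next state $y\in\mathcal Y$ has law
$$T_0(y\mid x,a)=\frac{1+\rho\,\mathrm{sg}(a)\,x_i\,F_s(y)}{|\mathcal Y|}.\tag{3}$$
3. From $y$, action $a$ leads to a state $j\in\{1,\dots,d\}$ drawn from $\psi(y,a)$. This state is absorbing.

At level $0$, candidate $j$ maps $(x,a)$ to the first basis vector if $\mathrm{sg}(a)x_j=1$, and to the second otherwise. Candidate $i$ is the true feature. Each later level has a single candidate: $\psi$ at level $1$, and the indicator vector of the state afterwards.

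The reward features are zero at level $0$ and equal the true features elsewhere. The reward $R^s$ has parameter $\theta_s$ at every level. All true features lie in the simplex, and Lemma 1 gives Assumption 2 with $\eta_{\min}=1/d$.

**Theorem 1.** *Let $\varepsilon=(H-1)\rho\gamma/4$. Suppose that an agent is $\varepsilon$-accurate on the MDPs $\mathcal M_{i,s}$ and satisfies at least one of the following conditions.*

1. *It is proper.*
2. *It has dimension $D\le N/(300K\ln K)$.*
3. *It has size $S$, and $\;S/N+\rho^2q\le\frac45\ln N-2$.*

*In the first two cases $q$ is arbitrary. Then the running time $t$ of the agent satisfies $(tNdK/\rho)^c\ge\mathrm{LPN}(n)$, where $c$ is a universal constant.*

The first case applies already for $N=2$. The second shows that concatenating all the candidates, which gives dimension $dN$, has the optimal dependence on $N$.

The third case is sharp up to constants. A planner can read $s$ from $\theta_s$ and then find $i$ from $O(\rho^{-2}\log N)$ episodes, because $\mathrm{sg}(a)x_jF_s(y)$ has mean $\rho$ for $j=i$ and mean zero otherwise. With $\rho=1/2$ and $N\ge n$, storing these episodes verbatim takes $O(N\log N)$ bits. The theorem says that with a summary of $o(N\log N)$ bits, the planner needs as many fresh episodes, up to a constant factor, as it would with no pretraining. In contrast, an unbounded learner can search over all pairs $(i,s)$ using $O(\rho^{-2}(n+\log N))$ episodes, and store only $i$.

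Call an agent *compressing* if it is proper, or if its dimension or size is at most $N^{1-\kappa}\,\mathrm{poly}(d,K,H,1/\varepsilon)$ for some constant $\kappa>0$.

**Corollary 2.** *The following statements hold even when $\eta_{\min}=1/d$.*

- *(a) Suppose that $\mathrm{LPN}(n)$ is superpolynomial. Then no $\varepsilon$-accurate compressing agent runs in time $\mathrm{poly}(d,N,1/\varepsilon)$ for $K=H=2$, or in time $\mathrm{poly}(d,N,H)$ for $K=2$ and $\varepsilon=1$.*
- *(b) If $\mathrm{LPN}(n)\ge2^{n^{0.51}}$ for large $n$, then none runs in time $\mathrm{poly}(d,N,K)$ for $H=2$ and $\varepsilon=1/25$.*
- *(c) If $\mathrm{LPN}(n)=2^{\Omega(n/\log n)}$, then every such agent needs time $2^{\Omega(d/\log d)}$ for $K=H=2$, $\varepsilon=d^{-3/2}/3$ and some $N=\mathrm{poly}(d)$.*

In particular, under (a), the min-max-min oracle in the second stage of Moffle has no polynomial-time implementation for linear rewards, even with two candidates. The same holds for any other objective that achieves its guarantee.

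## 5 Representation Learning with Polynomial Discriminators

All our algorithms use the variance-corrected objective of Modi et al., and differ mainly in their discriminators. Let $\mathcal D_h$ consist of $m$ transitions drawn from $\nu_h$, independently across levels. Let $\mathcal L_h(\phi,w,v)$ be the average of $(\langle\phi(x,a),w\rangle-v(x'))^2$ over $\mathcal D_h$. Given a finite class $\mathcal V_{h+1}$ of functions bounded by $1$, the learner selects

$$\bar\phi_h\in\arg\min_{\phi\in\Phi_h}\;\max_{v\in\mathcal V_{h+1}}\Big\{\min_{\|w\|_2\le2\sqrt d}\mathcal L_h(\phi,w,v)-\min_{\tilde\phi\in\Phi_h,\ \|\tilde w\|_2\le2\sqrt d}\mathcal L_h(\tilde\phi,\tilde w,v)\Big\},\tag{4}$$

with $\mathcal V_H=\{0\}$. This takes $N|\mathcal V_{h+1}|$ least squares computations. The summary holds the selected indices and the values of $\bar\phi$ and $\psi$ on the data, which is $O(dK)$ words per transition.

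The planner is fitted Q-iteration (FQI). Starting from $\hat V_H=0$, it computes

$$\hat w_h\in\arg\min_{\|w\|_2\le B}\mathcal L_h(\bar\phi_h,w,\hat V_{h+1}),\quad \hat Q_h=\mathrm{clip}_{[0,H-h]}\big(R_h+\langle\bar\phi_h,\hat w_h\rangle\big),\quad \hat V_h=\max_a\hat Q_h(\cdot,a),\tag{5}$$

with $B=2H\sqrt d$, and it returns the greedy policy.

**Theorem 3.** *Fix $\varepsilon,\delta\in(0,1)$, and suppose that Assumption 1 holds and that policies satisfying (1) are given. For each of the following bounds, there is a proper agent that meets it and, for each $R\in\mathcal R$, returns an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

- *(a) It uses $\mathrm{poly}(C,d,H,1/\varepsilon)\log(N/\delta)$ episodes and time $N^2(2CdH/\varepsilon)^{O(d)}\,\mathrm{poly}(K,\log(N/\delta))$.*
- *(b) It uses $(CKd)^{O(r)}\log(N/\delta)$ episodes and time $N^2(CKd)^{O(r)}\,\mathrm{polylog}(N/\delta)$, where*
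$$r=\frac{\sqrt K H^2}{\varepsilon}\log^2\frac{2KH}{\varepsilon}.$$

Part (a) is the guarantee of Modi et al. with the oracle implemented by enumeration. We include it because Corollary 2(c) shows that its exponent is optimal up to logarithmic factors.

For part (b), the discriminators are the monomials of degree $O(r)$ in the next-level features, and the planner replaces the maximum in (5) by a polynomial. Together with Corollary 2, this gives a dichotomy. The problem is solvable in polynomial time when $K$, $H$ and $\varepsilon$ are all fixed, and it is hard when any one of them may vary.

## 6 Representation Learning from Example Rewards

The instances of Section 4 become easy once the reward is known. This suggests showing the learner a few rewards in advance.

**Theorem 4.** *Under the conditions of Theorem 3, let $\mathcal P$ be any distribution on $\mathcal R$ and let $\beta\in(0,1)$. Suppose that the learner receives*
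$$J=\big\lceil(H\ln N+\ln(2/\delta))/\beta\big\rceil$$
*independent rewards from $\mathcal P$. Then there is a proper agent that, with probability at least $1-\delta$, plans $\varepsilon$-optimally for a set of rewards of $\mathcal P$-probability at least $1-\beta$. It uses $\mathrm{poly}(C,d,H,1/\varepsilon)\log(NJ/\delta)$ episodes and time $NJ\cdot\mathrm{poly}(C,d,K,H,1/\varepsilon,\log(NJ/\delta))$.*

By Theorem 3(a), the examples are statistically unnecessary. An efficient learner nevertheless needs this many of them when $H$ is constant.

**Theorem 5.** *Take $d$ and $\varepsilon$ from Theorem 1 in setting (A), with $H=2$ and $\rho=1/2$. Let $b\ge1$, $N=2^b$ and $\beta\le1/8$. There is a family of low-rank MDPs of dimension $bd$, with $N$ candidates, for which the following holds. If a proper agent meets the guarantee of Theorem 4 with accuracy $\varepsilon/b$ and $\delta=0.1$ from at most $b/(100\beta)$ examples, then its running time $t$ satisfies $(tNd/\beta)^c\ge\mathrm{LPN}(n)$ for a universal constant $c$.*

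## 7 Proofs

### 7.1 Proof Outline

**Lower bounds.** Section 7.2 proves Lemma 1, which forces a near-optimal policy in $\mathcal M_{i,s}$ to act according to $x_i$. Section 7.3 then gives each irrelevant coordinate its own secret, one coordinate at a time. An efficient agent does not notice these changes, since it is only ever told the secret of coordinate $i$. Once all coordinates have secrets, the learner's experience is independent of $i$, so its summary must serve all $N$ coordinates at once. Each condition in Theorem 1 rules this out.

**Upper bounds.** Section 7.4 shows that (4) makes the backups of all discriminators nearly linear in $\bar\phi$. Section 7.5 replaces the maximum by a polynomial, so that value functions lie in the span of the discriminators. The coverage constant $C$ then multiplies only the statistical error, and the degree does not depend on $d$. Section 7.6 treats example rewards.

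### 7.2 Proof of Lemma 1

**Setting (A).** Index the coordinates by triples $(j,v,\tau)\in\{1,\dots,k\}\times\{0,1\}^\ell\times\{\pm1\}$. For $y=(u,\sigma)$, let $\psi(y,a)$ be uniform on the $k$ triples $(j,u_j,\mathrm{sg}(a)\sigma_j)$. Let

$$\theta_s(j,v,\tau)=\tfrac12\big(1+\tau\chi_{s_j}(v)\big).$$

The signs $z_j=\sigma_j\chi_{s_j}(u_j)$ are independent and uniform, and

$$F_s(y)=\prod_jz_j,\qquad V_s(y)=\frac12+\frac1{2k}\Big|\sum_jz_j\Big|.$$

The sum $W=\sum_{j>2}z_j$ is even. Averaging over $z_1$ and $z_2$ therefore gives

$$\mathbb E\big[z_1z_2\,|z_1+z_2+W|\;\big|\;z_3,\dots,z_k\big]=\tfrac14\big(|W+2|-2|W|+|W-2|\big)=\mathbf 1\{W=0\}.$$

When $W=0$, the product $\prod_{j>2}z_j$ equals $(-1)^{(k-2)/2}=1$. Hence

$$\mathbb E[F_sV_s]=\frac{\mathbb P(W=0)}{2k}\ge(2k)^{-3/2}.$$

Here we used $\binom{2j}{j}4^{-j}\ge1/(2\sqrt j)$ for $j\ge1$, and $W=0$ for $k=2$. Under a fixed action, every coordinate of $\psi$ has mean exactly $1/d$.

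**Setting (B).** Let $\mathbb F$ be the field with $p$ elements, and fix distinct points $\alpha_1,\dots,\alpha_k\in\mathbb F$. Let $\tilde u:\mathbb F\to\mathbb F^\ell$ be the polynomial curve of degree less than $k$ with $\tilde u(\alpha_j)=u_j$, and define $\tilde s$ in the same way. The polynomial $g^*=\langle\tilde u,\tilde s\rangle$ has degree at most $2k-2$. Since $\mathbb F$ has characteristic two,

$$\sum_jg^*(\alpha_j)=\langle u,s\rangle\bmod2.$$

For $y=(u,\sigma)$, write $\prod_j\sigma_j=(-1)^\lambda$ with $\lambda\in\{0,1\}$. Identify the actions at $y$ with the polynomials $g$ of degree at most $2k-2$ such that $\sum_jg(\alpha_j)=\lambda$. There are $p^{2k-2}$ of them.

Index the coordinates by $\mathbb F\times\mathbb F^\ell\times\mathbb F$. Let $\psi(y,g)$ be uniform on the triples $(z,\tilde u(z),g(z))$ for $z\in\mathbb F$, and let

$$\theta_s(z,v,\omega)=\mathbf 1\{\langle v,\tilde s(z)\rangle=\omega\}.$$

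Then $\langle\psi(y,g),\theta_s\rangle$ is the fraction of points at which $g$ and $g^*$ agree. If $F_s(y)=1$, then $g^*$ is an available action and $V_s(y)=1$. Otherwise every action differs from $g^*$, and $V_s(y)\le(2k-2)/p\le1/4$. The two cases are equally likely, which proves (2).

Finally, $\tilde u(z)$ is an $\mathbb F_2$-linear function of $u$, so each of its possible values has probability at least $p^{-\ell}$. Since $k\ge2$, interpolation provides an action with any prescribed value $g(z)$. Each coordinate that is not identically zero can thus be given mean at least $p^{-\ell-1}\ge1/d$. ∎

### 7.3 Proofs for the Main Hardness Result

For a policy $\pi$, let $\mathrm{cor}_j(\pi)=\mathbb E[\mathrm{sg}(a)x_j]$, where $x$ is uniform on $\{\pm1\}^N$ and $a\sim\pi_0(x)$. The coordinates of $x$ are orthonormal, so Bessel's inequality gives

$$\sum_{j=1}^N\mathrm{cor}_j(\pi)^2\le1.\tag{6}$$

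**Lemma 2.** *Under the reward $R^s$ in $\mathcal M_{i,s}$, the suboptimality of $\pi$ is at least $4\varepsilon(1-\mathrm{cor}_i(\pi))$.*

*Proof.* The optimal value at a state $y$ of level $1$ is $(H-1)V_s(y)$. By (3),

$$Q_0^*(x,a)=(H-1)\big(\mathbb E[V_s]+\rho\,\mathrm{sg}(a)x_i\,\mathbb E[F_sV_s]\big).$$

The suboptimality is at least $\mathbb E_\pi[\max_{a'}Q_0^*(x,a')-Q_0^*(x,a)]$. The claim follows from (2). ∎

**Environments with several secrets.** Fix secrets $s^1,\dots,s^N$ and a set $A\subseteq\{1,\dots,N\}$. The environment $\mathcal E_A$ generates an episode as follows.

1. Draw a uniform $u\in\{0,1\}^n$ and a uniform sign $\tau$.
2. For $j\in A$, set $x_j=\tau\chi_{s^j}(u)e_j$, where the $e_j$ are independent signs of mean $\rho$. Draw the other coordinates uniformly, and show $x$ to the agent.
3. On receiving $a$, draw $\sigma$ uniformly subject to $\prod_j\sigma_j=\tau\,\mathrm{sg}(a)$, and show $y=(u,\sigma)$.
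4. Continue with the transitions of Section 4, which involve no secrets.

For $A=\{i\}$, the probability of $(x,u,\tau)$ is proportional to $1+\rho x_i\tau\chi_{s^i}(u)$. Hence $x$ is uniform, and substituting $\tau=\mathrm{sg}(a)\prod_j\sigma_j$ gives (3). Thus $\mathcal E_{\{i\}}=\mathcal M_{i,s^i}$.

We will run the agent in all of these environments. If one of its procedures exceeds its resource bounds or produces a malformed output, we substitute a default output of the required form.

For $j=0,\dots,N$, define *experiment $j$* as follows. Draw an index $I$ and secrets $s^1,\dots,s^N$ independently and uniformly. Run the learner in $\mathcal E_{\{I\}\cup\{1,\dots,j\}}$. Run the planner on the summary and the reward $R^{s^I}$, with fresh episodes from $\mathcal M_{I,s^I}$, to obtain a policy $\pi$. Finally, let $\hat c$ be the empirical estimate of $\mathrm{cor}_I(\pi)$ on $100N$ fresh uniform states. Let $p_j=\mathbb P(\hat c\ge1/2)$.

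**Lemma 3.** *An algorithm running in time $\mathrm{poly}(t,N,d,K,1/\rho)$ distinguishes the parity oracle from the null oracle with advantage $|p_N-p_0|/N$.*

*Proof.* Draw $j$ and $I$ independently and uniformly from $\{1,\dots,N\}$. If $j=I$, experiments $j-1$ and $j$ coincide, and we simulate them without the oracle.

Otherwise, draw all secrets except $s^j$. For each episode of the learner, request a pair $(u,\zeta)$ from the oracle and use this $u$ in step 1. Set $x_j=\tau\zeta e'$, where $e'$ is an independent sign of mean $2\rho$. Nothing else in the experiment depends on $s^j$, so the rest can be simulated directly. Accept if $\hat c\ge1/2$.

The parity oracle produces experiment $j$, and the null oracle produces experiment $j-1$. The difference in acceptance probability is therefore $\frac1N\sum_j(p_j-p_{j-1})=(p_N-p_0)/N$. The time bound follows from Lemma 1 and $n\le d$. ∎

**Lemma 4.** *Under each of the three conditions of Theorem 1, we have $p_N\le0.8$.*

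*Proof.* In experiment $N$, the learner runs in $\mathcal E_{\{1,\dots,N\}}$. Hence $I$ is independent of $(Z,s^1,\dots,s^N)$.

*Proper agents.* The selected index equals $I$ with probability $1/N\le1/2$. Otherwise the first action does not depend on $x_I$, so $\mathrm{cor}_I(\pi)=0$. Hoeffding's inequality gives $p_N\le1/2+e^{-100N/8}<0.8$.

*Agents of dimension $D$.* We may generate the experiment by running the planner once for every $i$, obtaining policies $\pi^1,\dots,\pi^N$, and drawing $I$ afterwards. Condition on $\bar\phi_0$ and on the $N$ weight vectors. Let $\varsigma(x)\in\{\pm1\}^N$ have entries $\mathrm{sg}(\pi_0^i(x))$.

Each greedy action is determined by $\binom K2$ comparisons between actions and $2K$ comparisons with the clipping thresholds. Since $R_0=0$, the vector $\varsigma(x)$ is determined by the signs of at most $2K^2N$ affine functions of $(\bar\phi_0(x,a))_a\in\mathbb R^{KD}$. An arrangement of $M\ge g$ hyperplanes in $\mathbb R^g$ has at most $\sum_{j\le g}2^j\binom Mj\le(2eM/g)^g$ faces. The number $\Gamma$ of values taken by $\varsigma$ therefore satisfies

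$$\ln\Gamma\le KD\ln\frac{4eKN}{D}\le\frac{N\ln(1200eK^2\ln K)}{300\ln K}\le\frac N{20}.$$

Let $\omega_i$ be the sign of $\mathrm{cor}_i(\pi^i)$. The maximal inequality for $\Gamma$ sums of independent signs gives

$$\frac1N\sum_i|\mathrm{cor}_i(\pi^i)|=\mathbb E_x\Big[\frac1N\sum_i\omega_i\varsigma_i(x)x_i\Big]\le\sqrt{\frac{2\ln\Gamma}{N}}\le\frac1{\sqrt{10}}.$$

Thus $\mathbb E|\hat c|\le10^{-1/2}+(100N)^{-1/2}<0.4$. Markov's inequality gives $p_N\le0.8$.

*Agents of size $S$.* Let $P$ be the joint law of $I$, $Z$, $s^I$, the planner's transcript and $\hat c$. Let $P'$ be the law obtained by making two changes. The secret given to the planner is replaced by an independent uniform secret, and in the planner's episodes the state $y$ is drawn uniformly.

Since the secrets are independent, their mutual informations with $Z$ satisfy

$$\sum_i\mathrm I(Z;s^i)\le\mathrm I(Z;s^1,\dots,s^N)\le S\ln2.$$

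The KL divergence of (3) from the uniform distribution is at most the $\chi^2$ divergence, which equals $\rho^2$. By the chain rule,

$$\mathrm{KL}(P\,\|\,P')\le\frac1N\sum_i\mathrm I(Z;s^i)+\rho^2q\le\frac SN+\rho^2q\le\frac45\ln N-2.$$

Under $P'$, the policy is independent of $I$. By (6), $\mathbb E_{P'}[\hat c^2]\le1/N+1/(100N)$, so $P'(\hat c\ge1/2)\le5/N$. The data processing inequality for this event yields

$$p_N\ln\frac N5\le\mathrm{KL}(P\,\|\,P')+\ln2\le\frac45\ln\frac N5,$$

where we used $2-\ln2>\frac45\ln5$. The third condition of the theorem forces $N>5$, so $p_N\le0.8$. ∎

**Proof of Theorem 1.** In experiment $0$, the agent interacts only with $\mathcal M_{I,s^I}$. By accuracy and Lemma 2, $\mathrm{cor}_I(\pi)\ge3/4$ with probability at least $0.9$. Hoeffding's inequality gives $p_0\ge0.9\,(1-e^{-100N/32})\ge0.89$. By Lemmas 3 and 4, an algorithm running in time $\mathrm{poly}(t,N,d,K,1/\rho)$ distinguishes the two oracles with advantage at least $0.09/N$. ∎

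**Proof of Corollary 2.** Take $\rho=1/2$. For (a) and (c), use setting (A) with $\ell=1$, so that $d=4n$. With $H=2$, the accuracy in Theorem 1 is $\gamma/8\ge d^{-3/2}/3$. With $H=1+\lceil8/\gamma\rceil=O(d^{3/2})$, it is at least $1$.

For (b), use setting (B) with $k=\ell$ and $H=2$. The accuracy is $3/64>1/25$, and both $K$ and $d$ are $2^{O(\sqrt n\log n)}$.

In each case, let $N$ be a sufficiently large polynomial in $d$ and $K$. A compressing agent then satisfies one of the conditions of Theorem 1. ∎

### 7.4 Proofs for Feature Selection and Planning

Write $\|\cdot\|_h$ for the norm of $L_2(\nu_h)$. The next lemma is a slow-rate version of the selection guarantee of Modi et al.

**Lemma 5.** *Let $B\ge2\sqrt d$ and $\xi\in(0,1)$. Let $\mathcal U\supseteq\mathcal V_{h+1}$ be a finite class of functions bounded by $B$, chosen independently of $\mathcal D_h$. Suppose that*
$$m\ge c'B^4\xi^{-4}\big(d\log(2B/\xi)+\log(N|\mathcal U|/\delta)\big)$$
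*for a sufficiently large constant $c'$. With probability at least $1-\delta$, both of the following hold.*

- *(i) For all $v\in\mathcal V_{h+1}$, some $w$ with $\|w\|_2\le2\sqrt d$ satisfies $\|\langle\bar\phi_h,w\rangle-T_hv\|_h\le\xi$.*
- *(ii) For all $v\in\mathcal U$, any minimizer $\hat w$ of $\mathcal L_h(\bar\phi_h,\cdot,v)$ over the ball of radius $B$ satisfies*
$$\|\langle\bar\phi_h,\hat w\rangle-T_hv\|_h\le\min_{\|w\|_2\le B}\|\langle\bar\phi_h,w\rangle-T_hv\|_h+\xi.$$

*Proof.* The loss is bounded by $4B^2$ and is $4B$-Lipschitz in $w$. Hoeffding's inequality and a net of the ball show that, with probability at least $1-\delta$, $\mathcal L_h(\phi,w,v)$ is within $\xi^2/4$ of its mean for all $\phi\in\Phi_h$, $\|w\|_2\le B$ and $v\in\mathcal U$. This mean is $\|\langle\phi,w\rangle-T_hv\|_h^2$ plus a variance term that depends only on $v$. This gives (ii).

By realizability, the population version of the second minimum in (4) equals the variance term. The expression in braces is therefore within $\xi^2/2$ of $\min_w\|\langle\phi,w\rangle-T_hv\|_h^2$. The latter vanishes for all $v$ when $\phi=\phi_h^*$, so it is at most $\xi^2$ for all $v$ when $\phi=\bar\phi_h$. ∎

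In every application, $\mathcal U$ consists of the discriminators and the planner's targets $\hat V_{h+1}$. These depend only on the rewards and on data from later levels, so the independence requirement holds. We take a union bound over levels.

We also use a standard inequality (Xie and Jiang, 2020). For any functions $\hat Q_h$ with $\hat Q_H=0$, define $G_h=\hat Q_h-R_h-T_h\max_a\hat Q_{h+1}$. If $\hat\pi$ is greedy for $\hat Q$, then

$$v^*-v^{\hat\pi}\le\sum_h\big(\mathbb E_{\pi^*}|G_h|+\mathbb E_{\hat\pi}|G_h|\big).\tag{7}$$

Indeed, telescoping shows that $\mathbb E[\max_a\hat Q_0]-v^\pi\ge\sum_h\mathbb E_\pi[G_h]$ for every $\pi$, with equality for $\hat\pi$.

**Lemma 6.** *Let $\xi=\varepsilon/(6H^2\sqrt C)$, and suppose that the conclusions of Lemma 5 hold at every level. If each $\hat V_{h+1}/H$ is within $\xi$ of a member of $\mathcal V_{h+1}$ in the supremum norm, then the planner (5) returns an $\varepsilon$-optimal policy.*

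*Proof.* By (i), some $w$ of norm at most $2H\sqrt d$ approximates $T_h\hat V_{h+1}$ to within $2H\xi$. By (ii), $\hat w_h$ does so to within $3H\xi$. Since $R_h+T_h\hat V_{h+1}$ lies in $[0,H-h]$, clipping does not increase the error. Hence $\|G_h\|_h\le3H\xi$, and (1) and (7) bound the suboptimality by $6H^2\sqrt C\,\xi=\varepsilon$. ∎

**Proof of Theorem 3(a).** For each candidate $\phi\in\Phi_{h+1}$, the functions $\hat V_{h+1}/H$ that can arise in (5) are Lipschitz in the $2d$ parameters $(\theta,w)$. Together they have a $\xi$-net of size $N\cdot O(\sqrt d/\xi)^{2d}$. Take this net as $\mathcal V_{h+1}$, and apply Lemmas 5 and 6. ∎

### 7.5 Proofs for Polynomial Discriminators

Let $\|P\|_1$ denote the sum of the absolute values of the coefficients of a polynomial $P$. This norm is submultiplicative.

**Lemma 7.** *For $\alpha\in(0,1/2)$, there is a polynomial $P$ with $|P(z)-\max_az_a|\le\alpha$ on $[0,1]^K$, whose degree is at most $r_0=O(\sqrt K\alpha^{-1}\log^2(K/\alpha))$ and whose coefficients satisfy $\|P\|_1\le K^{O(r_0)}$.*

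*Proof.* Let $\alpha'=\alpha/4$. We use two known explicit approximations.

- There is a polynomial $g:[-1,1]\to[0,1]$ of degree $r_1=O(\alpha^{-1}\log(K/\alpha))$ with $g\le\alpha'/K$ on $[-1,-\alpha']$ and $g\ge1-\alpha'/K$ on $[\alpha',1]$. This is a shifted bounded approximation of the sign function (see Gilyén et al., 2019).
- There is a multilinear polynomial $f$ of degree $r_2=O(\sqrt{K\log(1/\alpha)})$ that is within $\alpha'$ of OR on $\{0,1\}^K$ (Buhrman et al., 1999).

By multilinearity, $f(y)$ is within $\alpha'$ of $1-\prod_a(1-y_a)$ on all of $[0,1]^K$. Define

$$P(z)=\int_0^1f\big(g(z_1-\lambda),\dots,g(z_K-\lambda)\big)\,d\lambda.$$

The quantity $1-\prod_a(1-g(z_a-\lambda))$ always lies in $[0,1]$. It is within $\alpha'$ of $\mathbf 1\{\lambda<\max_az_a\}$ unless $|\lambda-\max_az_a|<\alpha'$. The total error is therefore at most $4\alpha'$, and the degree is at most $r_0=r_1r_2$.

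The Chebyshev coefficients of $g$ have magnitude at most $2$, and the $j$th Chebyshev polynomial has norm at most $3^j$. Thus $\|g\|_1\le3^{r_1+1}$. By inclusion–exclusion, $\|f\|_1\le2^{r_2+1}(K+1)^{r_2}$. Submultiplicativity gives the bound on $\|P\|_1$. ∎

**Proof of Theorem 3(b).** Apply Lemma 7 with $\alpha=\varepsilon/(12H^2)$, so that $r_0=O(r)$. For $z\in\mathbb R^K$, define

$$M(z)=3H\,P\Big(\mathrm{clip}_{[0,1]}\frac{z+H}{3H}\Big)-H,$$

where the shift and the clipping act coordinatewise. Then $|M|\le3H$ everywhere, and $M$ is within $\varepsilon/(4H)$ of the maximum on $[-H,2H]^K$. By Markov's inequality for polynomials, $M$ is $L$-Lipschitz in the supremum norm, with $L=4Kr_0^2$.

Let $\mathcal V_{h+1}$ contain, for every $\phi\in\Phi_{h+1}$, all monomials of degree at most $r_0$ in the $2Kd$ coordinates of $(\psi_{h+1}(x,a),\phi(x,a))_{a\le K}$. There are at most $N(2Kd+1)^{r_0}$ of them. The planner follows (5) with three changes: it does not clip $\hat Q_h$, it sets $\hat V_h(x)=M(\hat Q_h(x,\cdot))$, and it uses the radius $B$ specified below.

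*The reference values.* Define $\tilde V_H=0$ and

$$\tilde Q_h=R_h+T_h\tilde V_{h+1},\qquad\tilde V_h(x)=M(\tilde Q_h(x,\cdot)).$$

By backward induction, $\tilde Q_h$ and $\tilde V_h$ are within $(H-h)\varepsilon/(4H)$ of $Q_h^*$ and $V_h^*$. In particular, the clipping inside $M$ is inactive at $\tilde Q_h$.

We have $\tilde Q_h=\langle\psi_h,\theta_h\rangle+\langle\phi_h^*,w\rangle$ with $\|w\|_2\le4H\sqrt d$. Hence $(\tilde Q_h+H)/(3H)$ is an affine form in the features with coefficient norm at most $2d$. It follows that $\tilde V_h$ is a linear combination of members of $\mathcal V_h$, with coefficient norm at most some $\Lambda=(Kd)^{O(r)}$. We may assume $\Lambda\ge3H$.

Set $B=2\Lambda\sqrt d$. By Lemma 5(i), some $w$ with $\|w\|_2\le B$ satisfies

$$\|\langle\bar\phi_h,w\rangle-T_h\tilde V_{h+1}\|_h\le\Lambda\xi.\tag{8}$$

*Error propagation.* Let $E_h=\|\hat Q_h-\tilde Q_h\|_h$, with $E_H=0$. Apply (1) to the policy that follows the exploratory mixture through level $h$ and then takes the action maximizing $|\hat Q_{h+1}-\tilde Q_{h+1}|$. With Jensen's inequality, this gives

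$$\|T_h(\hat V_{h+1}-\tilde V_{h+1})\|_h\le L\sqrt C\,E_{h+1}.$$

By (8) and Lemma 5(ii), we obtain $E_h\le2\Lambda\xi+2L\sqrt C\,E_{h+1}$. Therefore $E_h\le2\Lambda\xi(2L\sqrt C)^H$.

For any policy $\pi$, comparing $\hat Q$ with $\tilde Q$ gives

$$\mathbb E_\pi|G_h|\le\sqrt C\,E_h+\frac{\varepsilon}{4H}+\sqrt C\,E_{h+1}.$$

By (7), the suboptimality is at most $\varepsilon/2+4H\sqrt C\max_hE_h$. Since $H^2/\varepsilon\le r$, we have $L^H=K^{O(r)}$, so a choice of $\xi=(CKd)^{-O(r)}$ makes this at most $\varepsilon$. Lemma 5 gives the sample size, and solving the least squares problems in (4) gives the running time. ∎

### 7.6 Proofs for Example Rewards

**Proof of Theorem 4.** The learner proceeds backward through the levels. Having selected $\bar\phi_{h+1},\dots,\bar\phi_{H-1}$, it runs (5) down to level $h+1$ for each example reward. It takes the resulting $J$ functions $\hat V_{h+1}/H$ as $\mathcal V_{h+1}$ and applies (4). By Lemmas 5 and 6, with probability at least $1-\delta/2$, the planner is $\varepsilon$-optimal for all $J$ examples.

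The rest is Occam's razor. Condition on the transition data, which is independent of the examples. Each of the at most $N^H$ feature sequences then determines a set of rewards on which the planner fails. A set of $\mathcal P$-probability greater than $\beta$ contains no example with probability at most $e^{-\beta J}\le\delta/(2N^H)$. A union bound completes the proof. ∎

**Proof of Theorem 5.** Take $b$ copies of the two-candidate instance of Section 4, with independent uniform pairs $(i_j,s^j)$. Each episode starts in a uniformly random copy, whose index is part of the state. The copies use disjoint blocks of feature coordinates. A candidate at level $0$ makes one of the two choices in each copy, so there are $2^b$ candidates.

Let $R^{(j)}$ equal $R^{s^j}$ in copy $j$ and zero elsewhere. Let $\mathcal P$ put mass $8\beta/b$ on each $R^{(j)}$, and the remaining mass on the zero reward. By Lemma 2, a wrong choice in copy $j$ costs at least $4\varepsilon/b$ under $R^{(j)}$. The agent's guarantee therefore implies that, with probability at least $0.9$, at most $1/8$ of its choices are wrong. The expected fraction of wrong choices is at most $0.225$.

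The distinguisher draws a copy $j$ uniformly, all the indices, all secrets except $s^j$, and the identities of the example rewards. It rejects if $R^{(j)}$ is among the examples, which happens with probability at most $0.08$. Otherwise it runs the learner, using the oracle to generate coordinate $i_j$ of copy $j$ as in Lemma 3. It accepts if the learner's choice in copy $j$ is wrong.

With the parity oracle the simulation is exact, so the acceptance probability is at most $0.225$. With the null oracle the learner's view is independent of $i_j$, so the acceptance probability is at least $0.92/2=0.46$. The distinguisher has constant advantage and runs in time $\mathrm{poly}(t,N,d,1/\beta)$. ∎

## 8 Conclusion

In low-rank MDPs, a model-free agent can explore and plan in polynomial time and still be unable to reduce its experience to a representation. On our instances, no efficiently computed summary improves on the raw data by more than a constant factor. The barrier disappears when the horizon, accuracy and number of actions are fixed, or when the learner sees a few rewards and is judged on their distribution.

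Our lower bounds are conditional on the hardness of parity with noise. We have also not determined the exact dependence on accuracy. For $K=H=2$, Theorem 3 gives time $d^{\tilde O(1/\varepsilon)}$, while setting (A) encodes secrets of length only $\Theta(\varepsilon^{-2/3}\log d)$. Whether the correct power of $1/\varepsilon$ in the exponent is $2/3$, $1$, or something in between remains open.
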